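# Active Ranking with the Stochastic Triangle Inequality but without Strong Stochastic Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Weak Stochastic Transitivity (WST), $n$ items can be ranked exactly at a cost that depends only on the probability gaps $d_1\le\dots\le d_{n-1}$ between adjacent items. The best known bound of this kind, that of Probe-Rank, is $\widetilde O(n\sum_k d_k^{-2})$. We study how far it can be improved. For every list of gaps in $(0,1/4]$, we prove a lower bound of $\Omega(\sum_k k\,d_k^{-2})$ in the worst case over instances with those gaps. We match it up to logarithmic factors under the Stochastic Triangle Inequality (STI). Our algorithm, Force-Rank, uses $\widetilde O((\sum_k d_k^{-1})^2)$ comparisons on every WST instance satisfying STI, without knowing the gaps. This saves a factor of up to $n$. STI cannot be dropped: on general WST instances whose sorted adjacent gaps are at least $d_1,\dots,d_{n-1}$, the worst-case cost is $\widetilde\Omega(n\sum_{k\ge2}d_k^{-2})$.

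## 1 Introduction

Tournaments, surveys and recommender systems all build rankings out of comparisons with random outcomes. The number of comparisons needed depends on what is assumed about the winning probabilities. *Weak Stochastic Transitivity (WST)* asks only that the better item of each pair win more than half the time. Two further assumptions are common, and are often imposed together [4, 13]. *Strong Stochastic Transitivity (SST)* says that a distant pair is never harder to compare than a pair lying within it. The *Stochastic Triangle Inequality (STI)* says that a distant pair is never much easier than both of the pairs into which an intermediate item splits it.

Lou et al. [9] showed that exact ranking does not need SST. Let $d_1\le\dots\le d_{n-1}$ be the probability gaps of the adjacent pairs, and put
$$H=\sum_{k=1}^{n-1}\frac1{d_k^{2}},\qquad G=\sum_{k=1}^{n-1}\frac1{d_k},\qquad\text{so that}\qquad H\le G^2\le nH. \tag{1}$$
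Their algorithm, Probe-Rank, uses $\widetilde O(nH)$ comparisons under WST, whereas $\widetilde O(H)$ suffice under SST [10]. The extra factor $n$ pays for finding each item's neighbors.

The evidence for this factor in [9] is an instance whose adjacent gaps are all equal. Unequal gaps behave differently. Suppose that two adjacent gaps equal $1/n$ and the others equal $1/4$, so that $nH=\Theta(n^3)$. If nonadjacent pairs are uninformative, cheap comparisons reveal three chains, and only their ends are plausible places for the two near-ties. But suppose that one item is nearly tied with both its neighbors, and those neighbors are easy to compare with each other. Cheap comparisons then reveal one long chain and a stray item, which could belong anywhere. The second instance is difficult because a nonadjacent pair is too *easy*: it violates STI.

**Contribution.** We show that this distinction governs the factor $n$.

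* For every list of adjacent gaps in $(0,1/4]$, the worst-case cost is $\Omega(\sum_k k/d_k^2)=\Omega(G^2/\log n)$. This holds even under STI and even if the list is known (Theorem 4).
* Under WST and STI, our algorithm *Force-Rank* uses $\widetilde O(G^2)$ comparisons (Theorem 2). The minimax cost under these assumptions is therefore $\widetilde\Theta(G^2)$ for every such list. If STI holds only up to a factor $\kappa$, the upper bound is $\widetilde O(\kappa^2G^2)$, and $\kappa$ need not be known (Corollary 3).
* Without STI, the factor $n$ is necessary for all gaps except the smallest, up to a logarithm, over instances whose sorted gaps are at least the given ones (Corollary 6).

Thus the three quantities in (1) correspond to SST, to WST with STI, and to WST alone. For the gaps in the example above, the minimax cost is $\widetilde\Theta(n^2)$ with STI and $\widetilde\Theta(n^3)$ without it.

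## 2 Preliminaries

**Notation** The items form the set $[n]$, with $n\ge2$. In a comparison, $x$ beats $y$ with probability $p_{x,y}=1-p_{y,x}$, independently of all other comparisons. The *gap* of the pair is $\Delta_{x,y}=|p_{x,y}-\frac12|$. We write $(x,y)$ for ordered pairs and $\{x,y\}$ for unordered pairs. Tildes hide logarithmic factors.

**Problem setup** WST is assumed throughout: there is a ranking $\sigma_1\succ\dots\succ\sigma_n$ with $p_{x,y}>\frac12$ whenever $x\succ y$. The pair $(x,y)$ is *true* if $x\succ y$. The pairs $(\sigma_r,\sigma_{r+1})$ are called *links*, and $d_1\le\dots\le d_{n-1}$ are their gaps in sorted order. An algorithm chooses comparisons adaptively and must output $\sigma$. SST, which we do not assume, requires $\Delta_{y,z}\ge\max(\Delta_{y,x},\Delta_{x,z})$ whenever $y\succ x\succ z$.

**Definition 1** ($\kappa$-STI). *For $\kappa\ge1$, an instance satisfies $\kappa$-STI if $\Delta_{y,z}\le\kappa(\Delta_{y,x}+\Delta_{x,z})$ whenever $y\succ x\succ z$. STI is the case $\kappa=1$.*

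STI allows nonadjacent gaps to be arbitrarily small. It holds for the conjectured hard instance of [9] and for that paper's benchmark models ADJ-ASYM and ADJ-CNST. Their NON-SST model satisfies 5-STI. Every WST instance satisfies $\kappa$-STI for some finite $\kappa$.

## 3 Related work

Ren et al. [10] gave the Iterative-Insertion-Ranking algorithm. Its bound involves the smallest gap at each item, so under WST and STI it is not controlled by the link gaps. Lou et al. [9] obtained the first bound in terms of link gaps alone, and conjectured a quadratic lower bound for equal link gaps. Jin et al. [6] extended the upper bound to multiple oracles and proved a matching lower bound for approximate ranking. Earlier, Falahatgar et al. [4] proved an $\Omega(n^2)$ bound for approximate maxing under WST.

The order $n^2$ for equal gaps is therefore not our contribution, and we do not address the $\log(1/\delta)$ factor in the conjecture of [9]. Our subject is the dependence on the whole list of gaps. Table 1 compares the results.

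Table 1: Sample complexity of exact ranking, ignoring logarithmic factors.

| Result | Assumptions | Bound |
|---|---|---|
| Iterative-Insertion-Ranking [10] | WST | upper: $\sum_x\max_{y\neq x}\Delta_{x,y}^{-2}$, which is $O(H)$ under SST |
| Probe-Rank [9]; one-oracle case of [6] | WST | upper: $nH$ |
| Corollary 6(a) | WST | lower: $n(H-d_1^{-2})$ |
| Force-Rank (Theorem 2) | WST, STI | upper: $G^2$ |
| Theorem 4 | WST, STI | lower: $G^2$ |

The cost of locating informative pairs also arises in Condorcet winner identification [11]. In generalized sorting the informative pairs are known in advance, and $O(n\log n)$ noiseless comparisons suffice in expectation [3].

We borrow several ideas. The tests of increasing precision and the use of transitive closure follow [9]. Our coupling rule is a noisy form of Gallai's forcing relation for transitive orientations [5]. Our credit rule follows the vertex cover algorithm of Bar-Yehuda and Even [1]. The lower bounds combine a standard change of measure [7, 8] with averaging over rearranged instances, in the spirit of [12]. See [2] for a survey of the area.

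## 4 Proposed algorithm

Force-Rank draws conclusions from tests that *fail*. Suppose $\{y,z\}$ is easy, while $\{x,y\}$ and $\{x,z\}$ are both much harder. By STI, $x$ is not between $y$ and $z$. The questions "is $x\succ y$?" and "is $x\succ z$?" therefore have the same answer, and the algorithm merges them.

All sampling is done by the following subroutine. No test is ever repeated.

---
**Subroutine 1** Probe$(x,y,j)$

For $t=1,\dots,j$, if $\{x,y\}$ has no edge yet and test $t$ has not been run on it, run *test $t$*:

1. Compare $x$ and $y$ exactly $b_t=\lceil 8\cdot4^t\log(2n^2t^2/\delta)\rceil$ times.
2. If the winning rate differs from $\frac12$ by at least $2^{-t-1}$, record the *edge* (winner, loser) with *level* $t$.

---

Let $E$ be the set of recorded edges, and let $E_j$ consist of those of level at most $j$. For $j\le0$, $E_j$ is empty. A pair is *$j$-silent* if tests $1,\dots,j$ have been run on it and none of them produced an edge. It remains $j$-silent whatever later tests show. Put $a=\lceil\log_2(16\kappa)\rceil$.

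**Coupled pairs** Suppose that, for some $j$, an edge of $E_{j-a}$ joins $y$ and $z$, and both $\{x,y\}$ and $\{x,z\}$ are $j$-silent. We then declare $(x,y)\sim(x,z)$ and $(y,x)\sim(z,x)$. Two ordered pairs are *coupled* if they are related by the equivalence relation $\sim$ that these declarations generate.

Let $P$ be the smallest transitive relation that contains $E$ and is closed under coupling. A pair is *resolved* if one of its orientations lies in $P$. A *class* is a $\sim$-equivalence class of unresolved ordered pairs.

**Candidates** Let $P[e,h]$ be the smallest transitive relation that contains $P$ and $(e,h)$ and is closed under coupling. For $e\ne h$, call $(e,h)$ a *candidate* if

* $(e,h)\notin E$ and $(h,e)\notin P$, and
* no third item $x$ has both $(e,x)$ and $(x,h)$ in $P[e,h]$.

Candidates are the pairs that might still be undiscovered links. Since $E$ and $\sim$ only grow, a pair that stops being a candidate never becomes one again.

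**Credits and witnesses** Each item has an integer *credit* $\rho(x)$, which determines how precisely its candidates are tested. For every integer $j$, let $S_j=\{x:\rho(x)\ge2^j\}$.

Credit should go to the ends of undiscovered links. For $i\ge0$, call an item *$i$-open* if it belongs to a link outside $E_i$. The algorithm cannot tell which items are open, but it can find small sets that must contain one. We say that a pair $(v,u)$

* *$i$-exposes $v$* if $(u,s)\in P$ for every edge $(v,s)\in E_i$;
* *$i$-exposes $u$* if $(p,v)\in P$ for every edge $(p,u)\in E_i$.

An item exposed by a true pair is open (Lemma 8). An *$i$-witness* is a set of one of two forms:

* $\{x\}$, where $x$ is $i$-exposed by a pair in $P$;
* $\{x,x'\}$, where $x$ is $i$-exposed by some pair $(v,u)$, and $x'$ is $i$-exposed by a pair coupled with $(u,v)$. Here $x=x'$ is allowed.

---
**Algorithm 2** Force-Rank$(\kappa,\delta)$

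Set every credit to 1. The available *tasks of stage $j\ge0$* are as follows.

* **Force** ($j>a$). Take distinct $x,y,z$ such that an edge of $E_{j-a}$ joins $y$ and $z$, the pair $\{x,y\}$ is unresolved, the pair $\{x,z\}$ is unresolved or $j$-silent, and $(x,y)\not\sim(x,z)$. Call Probe$(x,y,j)$ and Probe$(x,z,j)$.
* **Scan** ($j\ge1$). Take a candidate $(e,h)$ that has an item in $S_j$ and is not $j$-silent. Call Probe$(e,h,j)$.
* **Promote.** Take a $j$-witness disjoint from $S_{j+1}$. Add 1 to the credit of each member.

**While** $E$ contains no directed path through all items:

1. Find the lowest stage $j\le a+\log_2\max_x\rho(x)$ with an available task. Abort if there is none.
2. Perform one task of that stage, preferring Force to Scan and Scan to Promote.

**Return** the path.

---

Each task can be found in time polynomial in $n$ and the number of stages.

**Example 1.** Suppose the ranking consists of two chains with gaps $1/4$, joined by one link with a tiny gap, and that all other gaps are negligible. Tests of constant level find the two chains. Force tasks of constant stage then merge all pairs across the chains into one class and its reverse. Just two candidates remain, each joining the bottom of one chain to the top of the other. Only these two pairs are tested at high precision.

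## 5 Upper bound on the sample complexity of Force-Rank

**Theorem 2.** *Let $\delta\in(0,1)$ and $\kappa\ge1$. On every instance satisfying WST and $\kappa$-STI, with probability at least $1-\delta$, Force-Rank$(\kappa,\delta)$ returns the true ranking after*
$$O\Big(\kappa^2G^2\big(\log(n/\delta)+\log\log(2\kappa G)\big)\Big) \tag{2}$$
*comparisons.*

The proof is in Appendix A and has two parts. First, every promotion benefits an item that needs more credit, so the total credit is $O(G)$. Second, stage $j$ makes only $O(|S_{j-a}|^2)$ calls to Probe. The second fact holds even when many easy links are still undiscovered.

**Corollary 3.** *There is an algorithm, given only $n$ and $\delta$, with the following guarantee on every WST instance. With probability at least $1-\delta$ it returns the true ranking within $O(\log^2(2\kappa))$ times the bound (2), where $\kappa\ge1$ is the least value for which the instance satisfies $\kappa$-STI.*

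This variant is described in Appendix B.

We now compare with Probe-Rank for constant $\kappa$. By (1), the bound (2) is never worse, up to logarithmic factors. The two bounds agree when all link gaps are comparable, and they separate when the gaps are spread out. For example, if $d_k=k/(4n)$, then $nH=\Theta(n^3)$, while $G^2=\Theta(n^2\log^2n)$ and $H=\Theta(n^2)$. For these gaps, replacing SST by STI costs only logarithmic factors.

**Remark.** For large $\kappa$, Probe-Rank may have the better bound. Alternating between the two algorithms, each with failure probability $\delta/2$, achieves the smaller bound up to a constant factor.

## 6 Lower bounds

An algorithm *solves* a family of instances *with cost $B$* if, on each instance in the family, it is correct with probability at least $0.9$ and makes at most $B$ comparisons in expectation. It may be tailored to the family. High-probability guarantees such as (2), with $\delta\le0.1$, give this property once the algorithm is stopped at its bound. Below, $c>0$ is an absolute constant.

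**Theorem 4.** *Let $0<d_1\le\dots\le d_{n-1}\le1/4$. Consider the WST instances that satisfy STI and have exactly these link gaps, in any order. Solving this family requires cost*
$$B\ \ge\ c\sum_{k=1}^{n-1}\frac{k}{d_k^2}\ \ge\ \frac{c\,G^2}{1+\log n}.$$

Thus the $k$-th hardest link carries an overhead of $k$. By Theorem 2, this is the right overhead under STI, up to logarithmic factors. Without STI it is larger.

**Theorem 5.** *Let $1\le m\le n/4$ be an integer, let $0<\epsilon\le1/4$, and put $\kappa=\max\{1,1/(8\epsilon)\}$. Consider the WST instances satisfying $\kappa$-STI in which $2m$ links have gap $\epsilon$ and the others have gap $1/4$. Solving this family requires cost $B\ge c\,nm/\epsilon^2$.*

**Corollary 6.** *Let $n\ge4$.*

*(a) For any $0<d_1\le\dots\le d_{n-1}\le1/4$, consider the WST instances whose $k$-th smallest link gap is at least $d_k$ for every $k$. Solving this family requires cost $\Omega\big(\frac{n}{\log n}\sum_{k\ge2}d_k^{-2}\big)$.*

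*(b) For every $1\le\kappa\le n/4$, there is a list of link gaps for which solving the $\kappa$-STI instances requires cost $\Omega(\kappa G^2)$.*

Part (a) matches Probe-Rank up to logarithmic factors whenever $d_2=O(d_1)$. Part (b) shows that (2) must depend polynomially on $\kappa$. The proofs are in Appendix C.

## 7 Conclusion and future work

Under WST and STI, the minimax cost of exact ranking is $(\sum_k1/d_k)^2$ up to logarithmic factors, for every list of link gaps in $(0,1/4]$. The larger cost $n\sum_k1/d_k^2$ of Probe-Rank is the price of also allowing nonadjacent pairs to be unexpectedly easy. Two questions remain open. Our bounds place the dependence on $\kappa$ between $\kappa$ and $\kappa^2$, and they do not determine the logarithmic factors.

## References

[1] R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 1981.

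[2] V. Bengs, R. Busa-Fekete, A. El Mesaoudi-Paul and E. Hüllermeier. Preference-based online learning with dueling bandits: a survey. *JMLR*, 2021.

[3] M. Daliri and L. Mackey. Optimal generalized sorting. arXiv:2612.06291, 2026.

[4] M. Falahatgar, A. Jain, A. Orlitsky, V. Pichapati and V. Ravindrakumar. The limits of maxing, ranking, and preference learning. *ICML*, 2018.

[5] T. Gallai. Transitiv orientierbare Graphen. *Acta Math. Acad. Sci. Hungar.*, 1967.

[6] T. Jin, Y. Wu, Q. Gu and F. Farnoud. Ranking with multiple oracles: from weak to strong stochastic transitivity. *ICML*, 2025.

[7] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[8] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[9] H. Lou, T. Jin, Y. Wu, P. Xu, Q. Gu and F. Farnoud. Active ranking without strong stochastic transitivity. *NeurIPS*, 2022.

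[10] W. Ren, J. Liu and N. B. Shroff. On sample complexity upper and lower bounds for exact ranking from noisy comparisons. *NeurIPS*, 2019.

[11] E. M. Saad, V. Thuot and N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.

[12] M. Simchowitz, K. Jamieson and B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.

[13] Y. Yue, J. Broder, R. Kleinberg and T. Joachims. The K-armed dueling bandits problem. *JCSS*, 2012.

# A Proof of the sample complexity upper bound on Force-Rank

Draw the outcomes of all tests on all pairs in advance. Let $L(x,y)$ be the index of the first test on $\{x,y\}$ that would produce an edge. Let $\mathcal G$ be the event that, for every pair and every $t$, the winning rate in test $t$ differs from its mean by less than $2^{-t-2}$. By Hoeffding's inequality,
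$$\Pr(\mathcal G^c)\le\binom n2\sum_{t\ge1}\frac{\delta}{n^2t^2}<\delta.$$
We assume $\mathcal G$ for the rest of this appendix.

**Lemma 7.** *Every edge is true, and $2^{-L(x,y)-2}<\Delta_{x,y}\le2^{1-L(x,y)}$ for every pair. Under $\kappa$-STI, if $y\succ x\succ z$, then $\min\{L(y,x),L(x,z)\}\le L(y,z)+a$.*

*Proof.* If test $t$ produces an edge, its direction is correct and $\Delta_{x,y}>2^{-t-2}$. If it does not, then $\Delta_{x,y}<2^{-t}$. Hence $L(x,y)$ is finite and both bounds hold; when $L(x,y)=1$, the upper bound is trivial.

By $\kappa$-STI, one of $\{y,x\}$ and $\{x,z\}$ has gap at least $\Delta_{y,z}/(2\kappa)>2^{-L(y,z)}/(8\kappa)$. Its level $L'$ satisfies $2^{1-L'}>2^{-L(y,z)}/(8\kappa)$, so $L'<L(y,z)+\log_2(16\kappa)$. $\square$

**Lemma 8.** *At all times:*

1. *coupled pairs are both true or both false, and every pair in $P$ is true;*
2. *every link outside $E$ is a candidate;*
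3. *every $i$-witness contains an $i$-open item.*

*Proof.* (1) When $(x,y)\sim(x,z)$ is declared, both $L(x,y)$ and $L(x,z)$ exceed $L(y,z)+a$. By Lemma 7, $x$ is not between $y$ and $z$. So coupling preserves truth, as does transitivity.

(2) If $(e,h)$ is a link, every pair in $P[e,h]$ is true, and no item lies between $e$ and $h$.

(3) Suppose a true pair $(v,u)$ $i$-exposes $v$. The item $s$ immediately below $v$ satisfies $s=u$ or $s\succ u$, so $(u,s)\notin P$. Hence the link $(v,s)$ is not in $E_i$, and $v$ is $i$-open. The case in which $u$ is exposed is symmetric. By (1), one of the exposing pairs in the definition of a witness is true. $\square$

**Lemma 9.** *The total credit $R=\sum_x\rho(x)$ never exceeds $8G$.*

*Proof.* Let $\ell(x)$ be the largest value of $L$ on a link containing $x$. Consider a Promote task performed at stage $i$. By Lemma 8, its witness contains an item $x$ belonging to a link $f\notin E_i$. Put $t=\lfloor\log_2\rho(x)\rfloor$. Since $x\notin S_{i+1}$, we have $t\le i$.

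We claim that $L(f)>t$. Otherwise $1\le L(f)\le t\le i$. Then $f\notin E$, so $f$ is a candidate. It is not $t$-silent, and it contains $x\in S_t$. A Scan task of stage $t$ would therefore have taken priority.

Hence $\rho(x)<2^{t+1}\le2^{\ell(x)}$ before the promotion. So there are at most $\sum_x(2^{\ell(x)}-1)$ Promote tasks, and each adds at most 2 to $R$. By Lemma 7,
$$R\le2\sum_x2^{\ell(x)}\le4\sum_{\text{links }f}2^{L(f)}\le8G.\qquad\square$$

Let $N$ be the number of classes. Reversing all pairs of a class gives a class, which is a different one by Lemma 8. So $N$ is even. Classes can only merge or become resolved, so $N$ never increases. The next lemma is the main step.

**Lemma 10.** *Let $i\ge0$, and suppose no task of stage at most $i+a$ is available. Put $S=S_{i+1}$. Then:*

*(a) $N\le|S|^2$;*

*(b) every $u\in S_{i+a}$ belongs to at most $4|S|$ candidates.*

*Proof.* Put $j=i+a$, and write "exposes" for "$i$-exposes". The absence of Promote tasks of stage $i$ and Force tasks of stage $j$ gives two facts.

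* **(W)** Every $i$-witness meets $S$.
* **(F)** If an edge of $E_i$ joins $y$ and $z$, the pair $\{x,y\}$ is unresolved, and $\{x,z\}$ is unresolved or $j$-silent, then $(x,y)\sim(x,z)$.

For $i=0$, fact (F) is vacuous.

We first describe two moves within a class. Suppose that an unresolved pair $(v,u)$ does not expose $v$. Then there is an edge $(v,s)\in E_i$ with $(u,s)\notin P$. We have $s\ne u$ and $(s,u)\notin P$, since otherwise $(v,u)\in P$. So $\{s,u\}$ is unresolved, and (F) gives $(s,u)\sim(v,u)$. The *first move* replaces $(v,u)$ by $(s,u)$.

Symmetrically, if $(v,u)$ does not expose $u$, there is an edge $(p,u)\in E_i$ with $(v,p)\sim(v,u)$. The *second move* replaces $(v,u)$ by $(v,p)$. The first move lowers the first item in the true ranking, and the second raises the second item. Every sequence of moves therefore ends.

*Proof of (a).* By making moves as long as possible, we find in each class a pair that exposes both its items. Choose such a pair in a class $K$, and another in the reverse of $K$. If each had an item outside $S$, those items would form a witness, contradicting (W). So one of the two pairs lies inside $S$. Hence $N/2\le\binom{|S|}2$.

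*Proof of (b).* Call $e$ a *partner* if $(e,u)$ is a candidate. We show that there are at most $2|S|$ partners. All definitions are invariant under reversing the ranking and every ordered pair, so the same bound then holds for candidates of the form $(u,h)$.

*Step 1: for every partner $e$, the pair $(e,u)$ exposes $e$.*

Let $(e,s)\in E_i$. Then $s\ne u$, because a candidate is not an edge. Also $(s,u)\notin P[e,u]$, by the definition of a candidate. In particular, $(s,u)\notin P$ and $(s,u)\not\sim(e,u)$.

The pair $\{e,u\}$ is $j$-silent, because $u\in S_j$ and no Scan task of stage $j$ is available. By (F), with $x=u$, $y=s$ and $z=e$, the pair $\{u,s\}$ must be resolved. Thus $(u,s)\in P$, as required.

If $(e,u)\in P$, then $\{e\}$ is a witness, so $e\in S$. Consequently $(e,u)$ is unresolved for every partner $e\notin S$.

*Step 2: distinct partners $e,e'\notin S$ satisfy $(e,u)\not\sim(e',u)$.*

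Suppose otherwise, and put $C=P[e,u]=P[e',u]$. Both pairs are candidates and both lie in $C$, so neither $(e,e')$ nor $(e',e)$ lies in $C$. In particular, $\{e,e'\}$ is unresolved.

Let $(e,s)\in E_i$. Step 1 gives $(u,s)\in P$. Hence $(e',s)\in C$. Also $s\ne e'$, because $(u,e')\notin P$. As $(e',e)\notin C$, we get $(e',s)\not\sim(e',e)$. By (F), with $x=e'$, $y=s$ and $z=e$, the pair $\{e',s\}$ is resolved. We cannot have $(s,e')\in P$, since this would put $(e,e')$ in $P$. So $(e',s)\in P$.

This shows that $(e,e')$ exposes $e$. In the same way, $(e',e)$ exposes $e'$. So $\{e,e'\}$ is a witness, contradicting (W).

*Step 3: for every partner $e\notin S$, there is $b\in S$ with $(b,u)\sim(e,u)$.*

Apply the second move to $(u,e)$ until reaching a pair $(u,b)\sim(u,e)$ that exposes $b$. By Step 1, $\{e,b\}$ is a witness. By (W), $b\in S$.

By Step 2, different partners outside $S$ give different items $b$. So there are at most $|S|$ partners outside $S$, and at most $2|S|$ in total. $\square$

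*Proof of Theorem 2.*

**Correctness.** Suppose the algorithm aborts, and let $i=\lfloor\log_2\max_x\rho(x)\rfloor$. Then $S_{i+1}$ is empty, and no task of stage at most $i+a$ is available. Lemma 10 gives $N=0$, so $P$ is the true order.

Some link $(e,h)$ lies outside $E$, or the algorithm would have returned. Every edge $(e,s)$ then has $h\succ s$, so $(e,h)$ $i$-exposes $e$. Thus $\{e\}$ gives a Promote task of stage $i$, a contradiction.

So the algorithm never aborts. Any path it returns consists of true edges, and is therefore the true ranking. The counts below, together with Lemma 9, show that it performs finitely many tasks.

**Sample complexity.** Credits are nondecreasing and bounded. From now on, $\rho$, $R$ and $S_j$ denote their final values.

Every Force task decreases $N$. Indeed, either it produces an edge on an unresolved pair, or both its pairs end up $j$-silent and become coupled. In the latter case, the class of $(x,y)$ is resolved or merged with another class. Since $N$ is even, it falls by at least 2.

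When the first Force task of stage $j$ is performed, no task of lower stage is available. Lemma 10(a), with $i=j-a-1$, gives $N\le|S_{j-a}|^2$ at that time. The Force tasks of stage $j$ therefore make at most $|S_{j-a}|^2$ calls to Probe over the whole run.

Charge each Scan task of stage $j$ to an item $u$ of its candidate that has credit at least $2^j$ at that time. Suppose $j>a$. At the first such task charged to $u$, Lemma 10(b) shows that $u$ belongs to at most $4|S_{j-a}|$ candidates. No new candidates appear, and each is scanned at most once at stage $j$. So there are at most $4|S_j||S_{j-a}|$ Scan tasks of stage $j$. For $1\le j\le a$, there are at most $n^2=|S_{j-a}|^2$.

Stage $j$ thus makes at most $5|S_{j-a}|^2$ calls. Each costs $O(4^j\log(nj/\delta))$ comparisons, and $j\le a+\log_2(8G)$. Finally,
$$\sum_{j\ge1}4^j|S_{j-a}|^2\le4^a\Big(\sum_{i\in\mathbb Z}2^i|S_i|\Big)^2=4^a\Big(\sum_x\ \sum_{i:\,2^i\le\rho(x)}2^i\Big)^2\le4^a(2R)^2=O(\kappa^2G^2).$$
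This gives (2). $\square$

# B A parameter-free variant of Force-Rank

*Proof of Corollary 3.* For $t=1,2,\dots$, let copy $t$ be Force-Rank$\big(2^t,\delta/(t(t+1))\big)$, run on its own samples. A *step* is one comparison or one Promote task. Every Force or Scan task runs at least one new test, so every task contains a step.

In round $r=1,2,\dots$, give one step to each copy $t$ for which $t(t+1)$ divides $r$. Discard copies that abort, and output the first path returned. The first $r$ rounds contain at most $r$ steps, since $\sum_t1/(t(t+1))=1$.

With probability at least $1-\delta$, the event $\mathcal G$ holds for all copies. All edges are then true, even in copies whose parameter is too small, so any returned path is correct.

Take $t=\max\{1,\lceil\log_2\kappa\rceil\}$. By Appendix A, the number of steps that copy $t$ needs is bounded by (2). It receives one step every $t(t+1)=O(\log^2(2\kappa))$ rounds. $\square$

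# C Lower bound analysis

Fix an algorithm that solves the family in question with finite cost $B$. Choose $\gamma>0$ smaller than every prescribed link gap and so small that $\frac{64}3\gamma^2B\le\frac1{100}$. For a set $A$ of unordered pairs, let $T_A$ be the number of comparisons made on pairs in $A$. Put $c_0=1/8000$.

We use the following change of measure [7, Lemma 1]. Let $F$ be an event determined by the history up to an almost surely finite stopping time. Let $M_e$ count the comparisons of pair $e$ up to that time. For instances $I,I'$ with winning probabilities $p_e,p'_e\in(0,1)$,
$$\mathrm{kl}\big(\Pr\nolimits_I(F),\Pr\nolimits_{I'}(F)\big)\le\sum_e\mathbb E_I[M_e]\,\mathrm{kl}(p_e,p'_e), \tag{3}$$
where kl is the binary relative entropy.

**Lemma 11.** *Let $I,I'$ be instances in the family with different rankings and all gaps at most $1/4$. Let $A,A'$ be sets of pairs. Suppose that all pairs in $A\cup A'$ have gap at most $d$ in both instances, and that on every other pair the two winning probabilities differ by at most $2\gamma$. Then*
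$$\mathbb E_I[T_{A'}]+\mathbb E_{I'}[T_A]\ge c_0/d^2.$$

*Proof.* Let $\tau=\lfloor1/(2200d^2)\rfloor$. Interrupt the algorithm when it requests its $(\tau+1)$-st comparison in $A\cup A'$, before it sees the outcome.

For $p,q\in[\frac14,\frac34]$ we have $\mathrm{kl}(p,q)\le\frac{16}3(p-q)^2$. For the run up to interruption or termination, the right side of (3) is therefore at most $\frac{64}3(\tau d^2+B\gamma^2)\le0.02$. By Pinsker's inequality, the probabilities under $I$ and $I'$ of any event of this run differ by at most $0.1$.

Consider the event that the algorithm outputs the ranking of $I$ without being interrupted. It has probability at most $0.1$ under $I'$, hence at most $0.2$ under $I$. So under $I$ the run is interrupted with probability at least $0.7$.

Let $F_A$ be the event that the run is interrupted and at least half of the $\tau+1$ requests lie in $A$. Define $F_{A'}$ likewise. Every interrupted run lies in one of these events, so
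$$\Pr\nolimits_I(F_{A'})+\Pr\nolimits_{I'}(F_A)\ge\Pr\nolimits_I(F_{A'})+\Pr\nolimits_I(F_A)-0.1\ge0.6.$$
The two expectations thus sum to at least $0.3(\tau+1)\ge c_0/d^2$. $\square$

*Proof of Theorem 4.* A *configuration* is a ranking together with a labeling of its links by $1,\dots,n-1$, each label used once. In the corresponding instance, link $k$ has gap $d_k$ and every nonadjacent pair has gap $\gamma$. All pairs favor the higher item. This instance satisfies STI, since $\gamma$ is its smallest possible gap.

**The hardest link.** Cut a ranking at link 1 into segments $X,Y$. Replace $XY$ by $YX$, giving the new link label 1. Apply Lemma 11, with $A$ consisting of the old link and $A'$ of the new one. This gives
$$2B\ge c_0/d_1^2. \tag{4}$$

**Triples of links.** Draw a configuration uniformly at random. For labels $g\ne h$, let $x_{g,h}$ be the expected number of comparisons between the upper item of link $g$ and the lower item of link $h$. Count zero when these are the same item. Put $y_{g,h}=x_{g,h}+x_{h,g}$. Each unordered pair of items arises from at most two choices of $(g,h)$, so
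$$\sum_{g<h}y_{g,h}\le2B. \tag{5}$$

Fix labels $i<j<k$. Their links cut the ranking into four nonempty segments $X,U,V,Y$. Replace $XUVY$ by $XVUY$, and give the three new links the three old labels in the same top-to-bottom order. This map is an involution on configurations.

Let $A$ consist of the three old links and $A'$ of the three new ones. Each pair in $A\cup A'$ joins different segments, so it has gap at most $d_k$ in both instances. Every other pair is either an unchanged link or nonadjacent in both. So Lemma 11 applies with $d=d_k$.

Each pair in $A'$ joins the upper item of one of the three old links to the lower item of another. The involution exchanges the two terms in Lemma 11, so averaging over configurations gives
$$2(y_{i,j}+y_{i,k}+y_{j,k})\ge c_0/d_k^2. \tag{6}$$

Multiply (6) by $1/k$ and sum over all triples of labels with $i<j<k\le2j$. Inside the parentheses, a fixed $y_{g,h}$ with $g<h$ receives total weight at most 3. It receives at most $\sum_{h<k\le2h}1/k\le1$ in the role of $y_{i,j}$. In each of the other two roles, it appears fewer than $h$ times, with weight $1/h$.

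For each $k\ge3$, the number of triples with largest label $k$ is
$$\sum_{j=\lceil k/2\rceil}^{k-1}(j-1)\ge\frac{(k-1)(k-2)}4\ge\frac{k^2}{18}.$$
Together with (5), this yields $12B\ge\frac{c_0}{18}\sum_{k\ge3}k/d_k^2$. The terms with $k\le2$ sum to at most $3/d_1^2$ and are covered by (4). This proves the first inequality of the theorem.

The second follows from Cauchy–Schwarz: $G^2\le\big(\sum_kk/d_k^2\big)\big(\sum_k1/k\big)$. $\square$

*Proof of Theorem 5.* Fix items $z_1\succ\dots\succ z_{n-m}$. Insert the other $m$ items into distinct slots, each between some $z_r$ and $z_{r+1}$. Assign gaps as follows, always favoring the higher item:

* every pair $\{z_r,z_{r+1}\}$ has gap $1/4$, whether or not its slot is occupied;
* each inserted item has gap $\epsilon$ with its two neighbors;
* all other pairs have gap $\gamma$.

The link gaps are as required. The only nonadjacent pairs with gap above $\gamma$ surround an inserted item, and $1/4\le2\kappa\epsilon$. So $\kappa$-STI holds.

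A *relocation* transfers one inserted item to an empty slot. Each placement allows $m(n-2m-1)\ge mn/4$ relocations. For a relocation, let $A$ be the item's two old links and $A'$ its two new links. Lemma 11 applies with $d=\epsilon$.

Sum the lemma over all relocations and average over placements. Every relocation is reversed by another, so the two terms contribute equally. For a fixed placement, each pair lies in $A'$ for at most two relocations. Hence $4B\ge c_0mn/(4\epsilon^2)$. $\square$

*Proof of Corollary 6.* (a) Choose $k\ge2$ maximizing $k/d_k^2$. Then $\sum_{l\ge2}d_l^{-2}\le(k/d_k^2)\log n$. Apply Theorem 5 with $\epsilon=d_k$ and $m=\min\{\lfloor k/2\rfloor,\lfloor n/4\rfloor\}\ge k/8$. Since $2m\le k$, its instances belong to the stated family.

(b) Take $\epsilon=1/(8\kappa)$ and $m=\lfloor n/(4\kappa)\rfloor\ge n/(8\kappa)$. Then $G\le4n+16\kappa m\le8n$, while Theorem 5 gives $B\ge8c\kappa n^2$. $\square$
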